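# A Short Proof of Optimal Averaging Convergence for Clipped Normalized-gradient Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipped normalized-gradient momentum (clipped NGM) was introduced as a convergent substitute for sign-based adversarial attacks. Its main theorem is an explicit $O(1/\sqrt T)$ bound for constrained convex problems. However, the existing proof follows the regret analysis of AMSGrad and carries data-dependent weights through three separate sums. In this paper, we remove these weights before summing. Because the optimality gap is nonnegative, a single inequality reduces clipped NGM to the ordinary subgradient recursion with step-size $\alpha\gamma/\sqrt t$ and a summable error. The resulting proof is self-contained and gives the full theorem with a smaller bound. It also avoids an invalid step in the original argument and shows that regular clipping attains the same rate.

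## 1 Introduction

Many adversarial attacks move along the sign of a gradient or a momentum. A leading example is MI-FGSM (Dong et al., 2018), which accumulates $L_1$-normalized gradients in a heavy-ball momentum (Polyak, 1964). Sign-based updates can fail to converge even on convex problems (Karimireddy et al., 2019). For this reason, *Provable Convergence of Clipped Normalized-gradient Heavy-Ball Momentum for Adversarial Attacks*, which we call the source paper, replaces the sign by a clipping factor that never increases. Its Theorem 3.4 bounds the error of the averaged iterate by $O(1/\sqrt T)$.

The proof there uses a scheme designed for online learning (Reddi et al., 2018). In that setting, the regret of a single round can have either sign. The adaptive step-size that multiplies it therefore cannot be replaced by a lower bound. One divides by the step-size instead, and must then control its reciprocal in a telescoping sum.

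Clipped NGM minimizes one fixed function with a scalar step-size, so this difficulty does not arise. The contribution of the current subgradient is nonnegative, and its coefficient can be bounded from below immediately. The contribution of the previous momentum is bounded by a geometric sequence. What remains is the textbook analysis of the subgradient method. Our contributions are the following.

- We prove the main theorem of the source paper, with unchanged assumptions and parameter ranges, from one inequality for the update direction. The bound obtained is smaller than the stated one.
- We show that an intermediate inequality in the original proof can fail. The new proof does not use it, so the theorem stands as stated.
- We deduce that the radius-varying rule is not needed for the $O(1/\sqrt T)$ rate under the same parameter schedules.

## 2 Related Work

This section recalls the classical arguments that we use and the momentum analyses closest to ours.

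### 2.1 Projected Subgradient Methods

The problem is
$$\min f(\boldsymbol w),\quad s.t.\ \boldsymbol w\in\mathbf Q, \tag{1}$$
with $f$ convex and $\mathbf Q\subseteq\mathbb R^N$ closed and convex. We write $\boldsymbol w^*$ for a minimizer, $\nabla f(\boldsymbol w)$ for a subgradient, $\|\cdot\|$ for the Euclidean norm and $P_{\mathbf Q}$ for the Euclidean projection onto $\mathbf Q$.

For step-sizes proportional to $1/\sqrt t$, summation by parts gives the projected subgradient method an $O(1/\sqrt T)$ averaging rate (Zinkevich, 2003; see also Zhu et al., 2024). Two further ideas are classical for methods without momentum. One is to replace a normalized or clipped step-size by a lower bound when it multiplies a nonnegative gap (Alber et al., 1998). The other is to permit an additive error in the subgradient inequality (Alber et al., 1998; Kiwiel, 2004). None of these tools is ours. Our observation is that they suffice for clipped NGM.

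### 2.2 Regret Analysis of Adaptive Momentum

Reddi et al. (2018) split the momentum term of AMSGrad by Young's inequality and telescope the squared distances with adaptive weights. The source paper follows this route with the weights
$$a_t=\frac{1}{2\alpha_td_t(1-\beta_t)}, \tag{2}$$
in the notation of Algorithm 1 below. Phuong & Phong (2019) pointed out that the factor $1-\beta_t$ can destroy the monotonicity of such weights. One of their repairs treats an initial block of iterations separately and enlarges the bound. Reddi et al. also revised their proof, with a changed constant.

Alacaoglu et al. (2020) gave a cleaner analysis. They express each gradient through two consecutive momenta, which splits the regret into a momentum regret, a displacement sum and a boundary term. Their method also handles constant momentum, and it uses the monotonicity of the adaptive step-sizes to telescope.

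More recently, convergence has been studied for related coordinate-wise attacks (Tao et al., 2025; 2026). Both papers describe their proofs as similar to the conventional analysis of adaptive methods.

## 3 Clipped NGM and Its Optimal Convergence

Algorithm 1 restates the method of the source paper. To cover degenerate cases, we set $\boldsymbol g_t=\boldsymbol 0$ when $\nabla f(\boldsymbol w_t)=\boldsymbol 0$ and read $\gamma/0$ as $+\infty$.

---

**Algorithm 1** Clipped NGM

**Input:** $\boldsymbol w_1\in\mathbf Q$, $\alpha>0$, $0\le\beta_1<1$, $0<\lambda<1$, $0<\gamma\le1$ and $T\ge1$.

Start from $\boldsymbol m_0=\boldsymbol 0$ and $d_0=1$. For $t=1,\dots,T$:

1. $\alpha_t=\alpha/\sqrt t$ and $\beta_t=\beta_1\lambda^{t-1}$
2. $\boldsymbol g_t=\nabla f(\boldsymbol w_t)/\|\nabla f(\boldsymbol w_t)\|_1$
3. $\boldsymbol m_t=\beta_t\boldsymbol m_{t-1}+(1-\beta_t)\boldsymbol g_t$
4. $d_t=\min\{\gamma/\|\boldsymbol m_t\|,\ d_{t-1}\}$
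5. $\boldsymbol w_{t+1}=P_{\mathbf Q}[\boldsymbol w_t-\alpha_td_t\boldsymbol m_t]$

---

The clipping rule enters the analysis only through three bounds. The first is Lemma 3.1 of the source paper, and we prove all three.

**Lemma 3.1.** *At every iteration of Algorithm 1,*
$$d_t\ge\gamma,\qquad \|d_t\boldsymbol m_t\|\le\gamma,\qquad \|d_t\boldsymbol m_{t-1}\|\le\gamma .$$

The two assumptions are those of the source paper.

**Assumption 3.2.** *For some $G>0$, every $\boldsymbol w\in\mathbf Q$ satisfies $\|\nabla f(\boldsymbol w)\|_1\le G$.*

**Assumption 3.3.** *The Euclidean diameter of $\mathbf Q$ is at most $D$, where $D>0$.*

**Theorem 3.4.** *Under Assumptions 3.2 and 3.3, the average $\bar{\boldsymbol w}_T=\frac1T\sum_{t=1}^T\boldsymbol w_t$ of the iterates of Algorithm 1 satisfies*
$$f(\bar{\boldsymbol w}_T)-f(\boldsymbol w^*)\le\frac{G}{1-\beta_1}\left[\frac{D^2}{2\alpha\gamma\sqrt T}+\frac{\beta_1D}{(1-\lambda)T}+\frac{\alpha\gamma}{\sqrt T}\right]. \tag{3}$$
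*In particular,*
$$f(\bar{\boldsymbol w}_T)-f(\boldsymbol w^*)\le\frac{GD^2}{2\alpha\gamma(1-\beta_1)\sqrt T}+\frac{GD^2}{2\alpha\gamma(1-\beta_1)(1-\lambda)^2T}+\frac{2\alpha\gamma G}{(1-\beta_1)\sqrt T}. \tag{4}$$

Inequality (4) is exactly the bound of the source paper. Complete proofs are in Appendix A.1. The one step that involves momentum is
$$\langle d_t\boldsymbol m_t,\boldsymbol w_t-\boldsymbol w^*\rangle\ge\gamma\left[\frac{1-\beta_1}{G}\big(f(\boldsymbol w_t)-f(\boldsymbol w^*)\big)-\beta_tD\right].$$
Thus, when tested against $\boldsymbol w^*$, the vector $d_t\boldsymbol m_t/\gamma$ behaves like a subgradient of $(1-\beta_1)f/G$, with norm at most $1$ and error at most $\beta_tD$.

The same argument covers regular clipping, which is iteration (16) of the source paper. That paper suggests, by analogy with Adam, that this iteration may fail to converge. With the schedules of Algorithm 1, it does converge.

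**Corollary 3.5.** *Replace step 4 of Algorithm 1 by $d_t=\min\{1,\gamma/\|\boldsymbol m_t\|\}$. Under Assumptions 3.2 and 3.3,*
$$f(\bar{\boldsymbol w}_T)-f(\boldsymbol w^*)\le\frac{G}{1-\beta_1}\left[\frac{D^2}{2\alpha\gamma\sqrt T}+\frac{\beta_1D}{\gamma(1-\lambda)T}+\frac{\alpha\gamma}{\sqrt T}\right].$$

## 4 Comparison with Existing Proofs

Table 1 shows which steps have been removed. Its second and third rows describe proofs for AMSGrad, which are the closest alternative routes to Theorem 3.4 that we know.

Table 1: Structure of the convergence proofs.

| Proof | Treatment of the previous momentum | Telescoping weights |
|---|---|---|
| Source paper | Young's inequality at each step, an index shift and the series $\sum t\lambda^{t-1}$ | Data-dependent, treated as monotone |
| Phuong & Phong (2019) | As above | Data-dependent, shown to be monotone after an initial block |
| Alacaoglu et al. (2020) | A second telescoping sum, a displacement sum and a boundary term | Data-dependent and monotone |
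| This paper | One application of Cauchy–Schwarz and the series $\sum\lambda^{t-1}$ | $\sqrt t$ |

The choice of weights also affects correctness. The weights (2) can decrease, and Appendix A.2 gives a two-step example in which the original telescoping estimate fails.

The regret analyses cover online losses and coordinate-wise step-sizes, and that of Alacaoglu et al. (2020) covers constant momentum. Our proof relies on a fixed objective, a scalar clipping factor and decaying momentum, all of which belong to the setting of Theorem 3.4.

## 5 Conclusion and Future Work

We have shown that the convergence theorem for clipped NGM needs only one inequality beyond the elementary clipping bounds and the usual subgradient argument. This proof closes a gap in the original, improves its bound and applies to regular clipping. It would be interesting to find an equally short reduction for coordinate-wise clipping, where the contributions of individual coordinates need not be nonnegative.

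## A Appendix

### A.1 Convergence Analysis

**Proof of Lemma 3.1**

The Euclidean unit ball is convex and contains $\boldsymbol m_0$ and every $\boldsymbol g_t$, so it contains every $\boldsymbol m_t$. Unrolling step 4 gives
$$d_t=\frac{\gamma}{\max\{\gamma,\|\boldsymbol m_0\|,\dots,\|\boldsymbol m_t\|\}}.$$
The denominator is at most $1$, and it is at least $\|\boldsymbol m_t\|$ and $\|\boldsymbol m_{t-1}\|$. $\square$

**Proof of Theorem 3.4**

Put
$$c=\alpha\gamma,\qquad r_t=\|\boldsymbol w_t-\boldsymbol w^*\|^2\le D^2,\qquad \delta_t=\frac{1-\beta_1}{G}\big(f(\boldsymbol w_t)-f(\boldsymbol w^*)\big)\ge0 .$$
By convexity, $\langle\nabla f(\boldsymbol w_t),\boldsymbol w_t-\boldsymbol w^*\rangle\ge f(\boldsymbol w_t)-f(\boldsymbol w^*)\ge0$. Since $\|\nabla f(\boldsymbol w_t)\|_1\le G$ and $\beta_t\le\beta_1$, this gives $(1-\beta_t)\langle\boldsymbol g_t,\boldsymbol w_t-\boldsymbol w^*\rangle\ge\delta_t$. (Both sides vanish if the subgradient is zero.) Lemma 3.1 and the Cauchy–Schwarz inequality now yield
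$$
\begin{aligned}
\langle d_t\boldsymbol m_t,\boldsymbol w_t-\boldsymbol w^*\rangle
&=d_t(1-\beta_t)\langle\boldsymbol g_t,\boldsymbol w_t-\boldsymbol w^*\rangle+\beta_t\langle d_t\boldsymbol m_{t-1},\boldsymbol w_t-\boldsymbol w^*\rangle\\
&\ge\gamma(\delta_t-\beta_tD).
\end{aligned}\tag{5}
$$

Projection onto $\mathbf Q$ does not increase the distance to $\boldsymbol w^*$. Using (5) and $\|d_t\boldsymbol m_t\|\le\gamma$, we get
$$r_{t+1}\le\|\boldsymbol w_t-\boldsymbol w^*-\alpha_td_t\boldsymbol m_t\|^2\le r_t-\frac{2c}{\sqrt t}(\delta_t-\beta_tD)+\frac{c^2}{t}. \tag{6}$$
Multiply by $\sqrt t/(2c)$ and sum over $t$. Since $0\le r_t\le D^2$ and $\sum_{t=1}^T1/\sqrt t\le2\sqrt T$,
$$
\begin{aligned}
\sum_{t=1}^T(\delta_t-\beta_tD)
&\le\frac1{2c}\left[\sum_{t=1}^T\big(\sqrt t-\sqrt{t-1}\big)r_t-\sqrt T\,r_{T+1}\right]+\frac c2\sum_{t=1}^T\frac1{\sqrt t}\\
&\le\left(\frac{D^2}{2c}+c\right)\sqrt T .
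\end{aligned}\tag{7}
$$
We have $\sum_{t=1}^T\beta_t\le\beta_1/(1-\lambda)$, and convexity gives $f(\bar{\boldsymbol w}_T)-f(\boldsymbol w^*)\le\frac{G}{(1-\beta_1)T}\sum_{t=1}^T\delta_t$. Hence (7) proves (3).

Finally, (4) follows from (3) because, by the AM–GM inequality,
$$\frac{\beta_1D}{(1-\lambda)T}\le\frac{D^2}{2c(1-\lambda)^2T}+\frac{c\beta_1^2}{2T}\le\frac{D^2}{2c(1-\lambda)^2T}+\frac{c}{\sqrt T}.\qquad\square$$

**Proof of Corollary 3.5**

We still have $\|\boldsymbol m_t\|\le1$, and now $d_t=\gamma/\max\{\gamma,\|\boldsymbol m_t\|\}\le 1$. The first two bounds of Lemma 3.1 remain true, and the third becomes $\|d_t\boldsymbol m_{t-1}\|\le1$. Therefore (5)–(7) hold with $\beta_tD/\gamma$ in place of $\beta_tD$, and averaging as above gives the claim. $\square$

### A.2 An Example for the Original Telescoping Step

This example is not needed for the proofs above. With $a_t$ as in (2), Equation (21) of the source paper asserts, as an intermediate step, that
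$$\sum_{t=1}^Ta_t(r_t-r_{t+1})\le a_TD^2. \tag{8}$$
Take $f(w)=w$ on $\mathbf Q=[0,1]$ with $\nabla f\equiv1$, so that $w^*=0$ and $G=D=1$. Let $w_1=1$, $\alpha=10$, $\gamma=1$, $\beta_1=0.9$, $\lambda=1/2$ and $T=2$. Then
$$m_1=0.1,\qquad m_2=0.595,\qquad d_1=d_2=1,\qquad w_2=w_3=0 .$$
The left side of (8) equals $a_1=1/2$, while the right side equals $a_2=\sqrt2/11<1/2$. So (8) fails for admissible parameters, although the final bound (4) is true.
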